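# A Short Proof of the Convergence of TD(λ) for General λ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dayan (1992), extending Sutton (1988), proved that the predictions of linear TD(λ) converge in the mean to their ideal values. The theorem assumes a finite absorbing Markov chain with no inaccessible states, terminal values of finite mean, linearly independent state vectors, and updates made after each sequence with a small constant learning rate. This paper gives a short, self-contained proof for all $0\le\lambda\le1$. It rests on a telescoping identity that holds on every individual sequence, so the mean update never has to be calculated in terms of the transition matrix.

The proof also supplies the learning rate. Any positive rate below $(1+\lambda)/\kappa$ will do, where $\kappa$ is the expected sum of the squared lengths of the vectors seen in one sequence. The constant $1+\lambda$ cannot be increased.

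**Keywords.** Reinforcement learning, temporal differences, eligibility traces, convergence in the mean

## 1. Introduction

A system that predicts the outcome of a sequence of events can learn by comparing each of its predictions with the next. The temporal difference methods TD(λ) of Sutton (1988) pass each such discrepancy back to earlier states through a trace that decays at rate λ. Since the targets are themselves estimates, it is not obvious that this process is stable.

For absorbing Markov chains and linearly independent state vectors, Sutton proved that TD(0) converges in the mean. Dayan (1992) extended this to general λ, in what he called theorem T. He used Watkins' (1989) decomposition of TD(λ) into $r$-step estimators to calculate the mean update. He then showed by diagonal dominance that the resulting matrix is positive definite, and finished by locating the complex eigenvalues of the iteration.

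The simplest earlier route known to the author is that of Tsitsiklis and Van Roy (1997), whose counterpart for absorbing chains is in Bertsekas and Tsitsiklis (1996, section 6.3). It also begins by expanding the mean update in powers of the transition matrix. A balance equation for the frequencies of visits, together with Jensen's inequality, shows that these powers do not expand a suitably weighted norm. Without discounting, a further argument is needed to make the final inequality strict. Ollivier (2018), and for general λ Liu and Olshevsky (2021), expressed the positivity through Dirichlet forms of a stationary chain, the latter authors using an infinite series of them. More recently, Sharifnassab and Sutton (2026) gave a short descent argument, which is confined to discounted TD(0) with a look-up table.

This paper obtains positivity before any expectation is taken, from one scalar identity. The expansion in powers of the transition matrix, the balance equation, the weighted norm and the eigenvalue analysis all become unnecessary. Strictness is immediate, and λ = 0 and λ = 1 need no separate treatment.

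Reasoning along a single trajectory has precedents, and these are the closest in spirit to what follows. Schapire and Warmuth (1996) bounded the loss of a modified, discounted TD(λ) on arbitrary sequences. Lazaric, Ghavamzadeh and Munos (2012) analyzed discounted one-step least-squares TD through a contraction defined on the observed path. The final step below, which weighs the progress of an update against its squared length, is the usual one for gradient methods, and was used for TD by Bhandari, Russo and Singal (2021). Telescoping identities are likewise a standard tool in stability theory. The contribution here is to apply one to the trace, in equation (6), and to derive from it the proof and the bound on the learning rate.

Section 2 states and proves theorem T, and then considers linearly dependent representations. Section 3, which is not needed for the proof, shows that the constant in the bound is the best possible.

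## 2. TD(λ)

The following subsections state the theorem, examine what TD(λ) does on one sequence, and then average over sequences.

### 2.1. The convergence theorem

In the notation of Dayan (1992), the problem is specified by:

| | |
|---|---|
| $\mathcal N,\ \mathcal T$ | finite sets of non-terminal and terminal states |
| $q_{ij}$ | transition probabilities, for $i\in\mathcal N$, $j\in\mathcal N\cup\mathcal T$ |
| $\mu_i$ | starting probabilities, for $i\in\mathcal N$ |
| $\mathbf x_i\in\mathbb R^c$ | the vector representing $i\in\mathcal N$ |
| $\bar z_j$ | the mean of the terminal value generated at $j\in\mathcal T$ |

The chain is absorbing, meaning that it reaches $\mathcal T$ with probability one from every state. A *sequence* consists of non-terminal states $i_1,\dots,i_m$, a terminal state $i_{m+1}$, and a value $z$ drawn from that terminal state's distribution. Successive sequences are independent and identically distributed. A state is *inaccessible* if it has probability zero of appearing in a sequence.

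Let $Q=(q_{ij})_{i,j\in\mathcal N}$ and $h_i=\sum_{j\in\mathcal T}q_{ij}\bar z_j$. Conditioning on the first step shows that the ideal predictions $v_i=\mathbb E[z\mid i]$ satisfy

$$\mathbf v=\mathbf h+Q\mathbf v. \tag{1}$$

Since $Q^k\to0$, this means that $\mathbf v=(I-Q)^{-1}\mathbf h$.

After $n$ sequences, TD(λ) has weights $\mathbf w_n$ and makes predictions $V_n(i)=\mathbf w_n\cdot\mathbf x_i$. On the next sequence it forms the traces $\mathbf e_t=\sum_{k=1}^t\lambda^{t-k}\mathbf x_{i_k}$, which obey

$$\mathbf e_0=\mathbf 0,\qquad \mathbf e_t=\lambda\mathbf e_{t-1}+\mathbf x_{i_t}.$$

With the convention $V_n(i_{m+1})=z$, it then sets

$$\mathbf w_{n+1}=\mathbf w_n+\alpha\sum_{t=1}^m\,[V_n(i_{t+1})-V_n(i_t)]\,\mathbf e_t. \tag{2}$$

Write $\|\cdot\|$ for Euclidean length, and define

$$\kappa=\mathbb E\sum_{t=1}^m\|\mathbf x_{i_t}\|^2 .$$

**Theorem T** *Let $0\le\lambda\le1$. Suppose that the absorbing chain above has no inaccessible non-terminal states, that its terminal values have finite means, and that the vectors $\mathbf x_i$, $i\in\mathcal N$, are linearly independent. Then, for every $\mathbf w_0\in\mathbb R^c$ and every learning rate with $0<\alpha<\epsilon=(1+\lambda)/\kappa$,*

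$$\lim_{n\to\infty}\mathbb E[\mathbf w_n\cdot\mathbf x_i]=\mathbb E[z\mid i]=[(I-Q)^{-1}\mathbf h]_i\qquad\forall i\in\mathcal N .$$

This is Dayan's theorem, with a value given for the $\epsilon$ whose existence he asserted.

### 2.2. A single sequence

No probability is involved in this subsection. Collecting the coefficient of each $V_n(i_t)$ in equation (2) gives¹

$$\mathbf w_{n+1}=\mathbf w_n+\alpha(\mathbf b-A\mathbf w_n), \tag{3}$$

where

$$\mathbf b=z\,\mathbf e_m,\qquad A=\sum_{t=1}^m(\mathbf e_t-\mathbf e_{t-1})\,\mathbf x_{i_t}^{\mathrm T}. \tag{4}$$

Fix any $\mathbf u\in\mathbb R^c$. Let $y_t=\mathbf u\cdot\mathbf e_t$, and let $s_t=y_t-y_{t-1}$ be its increments. Then $y_0=0$, and

$$A^{\mathrm T}\mathbf u=\sum_{t=1}^m s_t\,\mathbf x_{i_t},\qquad \mathbf u\cdot\mathbf x_{i_t}=y_t-\lambda y_{t-1}. \tag{5}$$

Hence $\mathbf u\cdot A\mathbf u=\sum_t s_t(y_t-\lambda y_{t-1})$. Now

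$$2s_t(y_t-\lambda y_{t-1})=(1+\lambda)\,s_t^2+(1-\lambda)(y_t^2-y_{t-1}^2),$$

and the last term telescopes when summed over $t$. Therefore

$$\boxed{\;2\,\mathbf u\cdot A\mathbf u=(1+\lambda)\sum_{t=1}^m s_t^2+(1-\lambda)\,y_m^2.\;} \tag{6}$$

For $0\le\lambda\le1$, both terms on the right are nonnegative, whatever the sequence.

### 2.3. The proof of theorem T

Bars will denote expectations. The length $m$ has a geometric tail, the mean of $|z|$ given the states is bounded, and $\|\mathbf e_t\|\le t\max_i\|\mathbf x_i\|$. So the sums over $t$ below are absolutely integrable, and can be averaged term by term. Each sequence is independent of the weights with which it starts, so by induction $\mathbf w_n$ is integrable, and equation (3) gives

$$\bar{\mathbf w}_{n+1}=\bar{\mathbf w}_n+\alpha(\bar{\mathbf b}-\bar A\bar{\mathbf w}_n).$$

*The fixed point.* By linear independence, there is a $\mathbf w^*$ with $\mathbf w^*\cdot\mathbf x_i=v_i$ for all $i\in\mathcal N$. Consider the sum in equation (2) at these weights. Given $m\ge t$ and $i_1,\dots,i_t$, the trace $\mathbf e_t$ is determined, and the temporal difference that multiplies it has mean $[\mathbf h+Q\mathbf v-\mathbf v]_{i_t}=0$, by equation (1). Thus $\bar{\mathbf b}=\bar A\mathbf w^*$, and so $\bar{\mathbf w}_n-\mathbf w^*=(I-\alpha\bar A)^n(\mathbf w_0-\mathbf w^*)$. Writing $B=I-\alpha\bar A^{\mathrm T}$,

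$$(\bar{\mathbf w}_n-\mathbf w^*)\cdot\mathbf x_i=(\mathbf w_0-\mathbf w^*)\cdot B^n\mathbf x_i. \tag{7}$$

It remains to show that $B^n\mathbf x_i\to\mathbf 0$.

*The contraction.* Let $S(\mathbf u)=\mathbb E\sum_t s_t^2$. Equation (6) gives

$$2\,\mathbf u\cdot\bar A\mathbf u\ge(1+\lambda)\,S(\mathbf u), \tag{8}$$

and equation (5), with the Cauchy–Schwarz inequality, gives

$$\|\bar A^{\mathrm T}\mathbf u\|^2\le\Big(\mathbb E\sum_t|s_t|\,\|\mathbf x_{i_t}\|\Big)^2\le\kappa\,S(\mathbf u).$$

Expanding the square,

$$\|B\mathbf u\|^2=\|\mathbf u\|^2-2\alpha\,\mathbf u\cdot\bar A\mathbf u+\alpha^2\|\bar A^{\mathrm T}\mathbf u\|^2\le\|\mathbf u\|^2-\alpha(1+\lambda-\alpha\kappa)\,S(\mathbf u). \tag{9}$$

Let $L$ be the span of the $\mathbf x_i$, which $B$ maps into itself by equation (5). If $S(\mathbf u)=0$, then with probability one every $s_t$ vanishes, hence every $y_t$, and hence every $\mathbf u\cdot\mathbf x_{i_t}$. Since no state is inaccessible, $\mathbf u$ is then orthogonal to $L$. So $S(\mathbf u)>0$ for every nonzero $\mathbf u\in L$.

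For $0<\alpha<(1+\lambda)/\kappa$, inequality (9) now shows that $\|B\mathbf u\|<1$ on the unit sphere of $L$. That sphere is compact, so the maximum $\rho$ of $\|B\mathbf u\|$ on it is less than 1. Therefore $\|B^n\mathbf x_i\|\le\rho^n\|\mathbf x_i\|\to0$, and equation (7) completes the proof. ∎

### 2.4. Non-independence of the $\mathbf x_i$

Dayan (1992) also discussed linearly dependent representations, and Wang and Zhang (2024) and Xie, Liu, Chandra and Zhang (2025) have treated them for continuing chains. In the proof above, linear independence served only to provide a solution of $\bar A\mathbf w^*=\bar{\mathbf b}$.

Suppose, then, that the $\mathbf x_i$ are arbitrary and not all zero, with the other hypotheses of theorem T unchanged. By equation (4), $\bar{\mathbf b}\in L$ and $\bar A$ maps $L$ into itself. By inequality (8) and the positivity of $S$, this map of $L$ is injective, and so invertible. There is therefore a unique $\mathbf w^*\in L$ with $\bar A\mathbf w^*=\bar{\mathbf b}$.

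The argument from equation (7) onwards applies to this $\mathbf w^*$ without change. For the same learning rates, the expected predictions converge geometrically to $\mathbf w^*\cdot\mathbf x_i$, although these need no longer be the ideal predictions.

## 3. The size of the learning rate

At λ = 1, the condition $\alpha<(1+\lambda)/\kappa$ has the form of the familiar sufficient condition for the least mean squares rule, namely two divided by the trace of the input correlation matrix (Widrow & Stearns, 1985). For a look-up table, $\kappa$ is just the expected length of a sequence. Sutton's five-state random walk lasts nine steps on average, so theorem T covers every positive $\alpha<(1+\lambda)/9$ there.

Particular chains may tolerate larger rates, but the constant cannot be improved in general.

**Proposition** *For every $0\le\lambda\le1$ and $C>1+\lambda$, there are a chain and a representation satisfying the hypotheses of theorem T, and an initial weight vector, for which the expected predictions are unbounded when $\alpha=C/\kappa$.*

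To see this, let the chain pass deterministically through states $1,\dots,m$ and terminate with $z=0$. Let $\mathbf f_0,\dots,\mathbf f_m$ be the standard basis of $\mathbb R^{m+1}$, and take

$$\mathbf x_t=(-1)^t\mathbf f_0+\eta\,\mathbf f_t .$$

These vectors are linearly independent for $\eta\neq0$. Also $\kappa=m(1+\eta^2)$ and $\mathbf w_n=(I-\alpha A)^n\mathbf w_0$.

First put $\eta=0$. Then $\mathbf e_t=(-1)^ta_t\mathbf f_0$, where $a_0=0$ and $a_t=1-\lambda a_{t-1}\in[0,1]$. Summing this recursion gives $(1+\lambda)\sum_{t=1}^m a_t=m+\lambda a_m$. By equation (4), $A=\psi\,\mathbf f_0\mathbf f_0^{\mathrm T}$, where

$$\psi=\sum_{t=1}^m(a_t+a_{t-1})=\frac{2m-(1-\lambda)a_m}{1+\lambda}\ge\frac{2m-1}{1+\lambda}.$$

Since $C>1+\lambda$, one can fix $m$ so large that $C\psi/m>2$. Then $I-(C/\kappa)A$ has an eigenvalue less than $-1$.

Eigenvalues vary continuously with $\eta$, so for small $\eta>0$ this matrix still has an eigenvalue $\theta$ with $|\theta|>1$. A corresponding eigenvector $\mathbf g$ satisfies $(1-\theta)\mathbf g=\alpha A\mathbf g$, so its real and imaginary parts lie in $L$. Taking a suitable one of these as $\mathbf w_0$ makes $\mathbf w_n$ an unbounded sequence in $L$. The linear map from weights to predictions is injective on $L$, so the predictions are unbounded too. ∎

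## 4. Conclusions

This paper has proved theorem T from the observation that the quadratic form governing a TD(λ) update is a sum of squares on each complete sequence. The Markov property is needed only to identify the limit and to ensure that the expectations are finite. The same calculation gives the bound $(1+\lambda)/\kappa$ on the learning rate, whose constant is optimal, and covers linearly dependent representations.

Like the original theorem, these results concern expected values, a constant learning rate, and updates made between sequences. Convergence with probability one under decreasing learning rates is a separate matter, treated by Dayan and Sejnowski (1994) and Bertsekas and Tsitsiklis (1996).

## Notes

1. This is summation by parts. Rearrangements of this kind are routine for least-squares TD; see, for instance, Osogami (2019, appendix A.4).

## References

Bertsekas, D.P. & Tsitsiklis, J.N. (1996). *Neuro-dynamic programming.* Belmont, MA: Athena Scientific.

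Bhandari, J., Russo, D. & Singal, R. (2021). A finite time analysis of temporal difference learning with linear function approximation. *Operations Research, 69,* 950–973.

Dayan, P. (1992). The convergence of TD(λ) for general λ. *Machine Learning, 8,* 341–362.

Dayan, P. & Sejnowski, T.J. (1994). TD(λ) converges with probability 1. *Machine Learning, 14,* 295–301.

Lazaric, A., Ghavamzadeh, M. & Munos, R. (2012). Finite-sample analysis of least-squares policy iteration. *Journal of Machine Learning Research, 13,* 3041–3074.

Liu, R. & Olshevsky, A. (2021). Temporal difference learning as gradient splitting. *Proceedings of the 38th International Conference on Machine Learning,* 6905–6913.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

Osogami, T. (2019). Supplementary material for Uncorrected least-squares temporal difference with lambda-return. arXiv:1911.06057.

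Schapire, R.E. & Warmuth, M.K. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning, 22,* 95–121.

Sharifnassab, A. & Sutton, R.S. (2026). Tabular TD descends the absolute Bellman error. arXiv:2612.31756.

Sutton, R.S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning, 3,* 9–44.

Tsitsiklis, J.N. & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control, 42,* 674–690.

Wang, J. & Zhang, S. (2024). Almost sure convergence of linear temporal difference learning with arbitrary features. arXiv:2409.12135.

Watkins, C.J.C.H. (1989). *Learning from delayed rewards.* Ph.D. Thesis, University of Cambridge, England.

Widrow, B. & Stearns, S.D. (1985). *Adaptive signal processing.* Englewood Cliffs, NJ: Prentice-Hall.

Xie, Z., Liu, X., Chandra, R. & Zhang, S. (2025). Finite sample analysis of linear temporal difference learning with arbitrary features. arXiv:2505.21391.
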